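# Minimax Prediction of Noisy Labels on a Graph in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online prediction of the vertex labels of a weighted graph under adversarial noise. Herbster and Pontil bounded the mistakes of a kernel perceptron in terms of the product of the cut size and the resistance diameter. We replace this product by the smallest possible quantity: the Littlestone dimension $d(K)$ of the labelings with cut size at most $K$. If one such labeling errs $L$ times, our polynomial-time algorithm has loss $L+O(\sqrt{L\,d(K)}+d(K))$. The excess over $L$ is minimax up to an absolute constant, for every graph, every $K$ and every $L$. The algorithm also tolerates concept noise. It routes the perceptron's updates as a flow with random edge capacities, and its analysis rests on percolation.

## 1 Introduction

A learner is given a connected graph $\mathcal G=(V,E)$ with $n\ge2$ vertices and positive rational edge weights $w_e$. On trial $t$ an adversary names a vertex $v_t$, the learner answers $p_t\in[-1,1]$, and the adversary reveals $y_t\in\{-1,1\}$. The learner loses $|p_t-y_t|/2$, which is the probability that a random sign with mean $p_t$ is wrong. Vertices may recur with different labels.

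We compare the learner with labelings $u\in\{-1,1\}^V$. The *cut size* $\Phi(u)$ is the weight of the set $\partial u$ of edges whose ends have different labels. *Label noise* is measured by $\mathcal M_u=\{t:u(v_t)\ne y_t\}$. *Concept noise* means that $u$ need only be close to a labeling $u'$ with a small cut. Throughout, $k$ is the number of vertices on which $u$ and $u'$ differ.

### 1.1 Related work

Let $\mathcal M_A$ be the set of trials on which an algorithm errs, and let $L_A=|\mathcal M_A\cap\mathcal M_u|$. The main theorem of Herbster and Pontil [1, Theorem 4.2] gives, for a kernel perceptron,

$$|\mathcal M_A|\le 2L_A+\sqrt{2L_A\mathcal Z}+\mathcal Z,\qquad \mathcal Z=\Big(4\Phi(u')+\frac{\beta_{u'}}b+\frac{4k}c\Big)(R_{\mathcal G}+b+c). \tag{1}$$

Here $R_{\mathcal G}$ is the resistance diameter, $b$ and $c$ are kernel parameters, and $\beta_{u'}\in[0,1]$ measures label imbalance.

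Later efficient algorithms improved on $\mathcal Z$ by using clusters [2], path embeddings [3], routing [4], $p$-seminorms [5] and random spanning trees [6]. Without noise, optimal efficient algorithms are known for trees [7, 8].

If computation is ignored, the problem is settled. For a class of Littlestone dimension $d$, the minimax regret over $\ell\ge d$ trials has order $\sqrt{d\ell}$ [10, 11]. Filmus, Hanneke, Mehalel and Moran [12] showed that if some member of the class errs at most $L$ times, the minimax loss is

$$L+\Theta(\sqrt{Ld}+d). \tag{2}$$

These general methods are not known to run in polynomial time on graph cuts. We know of no published polynomial-time algorithm that attains (2) on all graphs.

Several of our tools have earlier sources. Random perturbation is a standard way to stabilize an online learner [15], and randomly perturbed minimum cuts were used for batch learning in [16]. Our flow cost is related by duality to the $p$-seminorms of [5]. We count cutsets by the method of Easo, Severo and Tassion [13]; see [14] for a related Peierls argument on weighted graphs. Lemma 5.3 is a chaining argument in the spirit of [11].

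### 1.2 Overview

Our main result, Theorem 5.1, attains (2) in polynomial time and replaces $\mathcal Z$ in (1) by $O(d(K)+k)$. Section 2 reduces both kinds of noise to a linear game. Section 3 translates the Littlestone dimension into statements about percolation. Section 4 contains the central estimate: a flow potential has bounded curvature on every graph that percolates. Section 5 builds the learner from this potential, and Section 6 compares the bounds.

## 2 Preliminaries

### 2.1 Notation and known results

The letter $C$ denotes an absolute constant that may change from line to line. For $A\subseteq V$, let $\partial A$ be the edges leaving $A$ and $E(A)$ the edges inside $A$. We write $\mathbf e_v$ for a coordinate vector.

Let $\mathcal C_K=\{u:\Phi(u)\le K\}$, and let $d(K)\ge1$ be its Littlestone dimension, the largest depth of a complete binary tree that it shatters. The least concave majorant of $d$ is

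$$\bar d(K)=\inf\{a+bK:\ a,b>0,\ d(K')\le a+bK'\text{ for all }K'\ge0\}.$$

We use the following results.

* **(F1)** [9] A class of dimension $d$ has a deterministic learner that errs at most $d$ times on every sequence consistent with the class.
* **(F2)** [10] For such a class and $m\ge d$, there are at most $(em/d)^d$ online strategies, using no labels, such that on any $m$ instances each member of the class is reproduced by one of them. If products of three members shatter a tree of depth $m$, then $2^m\le(em/d)^{3d}$. Hence these products have dimension at most $17d$.
* **(F3)** [17] Given a set of marked vertices in a weighted graph, there is a partition of the vertices with one marked vertex per part, and a tree on the parts, such that each tree edge induces a minimum cut between the marked vertices at its ends.
* **(F4)** [18] Call an edge $K$-*heavy* if every cut separating its ends has weight at least $K$. For $x\ge1$, the cuts of weight at most $xK$ meet the $K$-heavy edges in at most $n^{2x}$ distinct sets.
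* **(F5)** [13, Proposition 3] Let the edges of a finite connected graph be open independently, each with probability at least $1/2$. Suppose each vertex is joined to a set $I$ with probability at least $3/4$. Then any given vertex is joined to all of $I$ with probability at least $(3/16)^{4|I|}$.

Our algorithms estimate expectations of polynomially bounded variables to inverse-polynomial accuracy. We allow the $i$-th randomized step a failure probability of $\varepsilon/(2i^2)$. All guarantees are stated on the event that no step fails, which has probability at least $1-\varepsilon$ even against an adaptive adversary. "Polynomial time" means polynomial in the input length, the horizon or trial number, and $1/\varepsilon$. We ignore rounding in arithmetic.

### 2.2 From linear regret to noise bounds

A *scorer* receives $v_t$, outputs a real number $s_t$, and changes its state only when given $y_t$. Its *regret* against $u$ is $\sum_ty_t(u(v_t)-s_t)$.

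Fix $c\ge1$. Suppose we have two scorers for each $\zeta\in\{1,2,4,\dots\}$ and each horizon $U$. Say that $u'$ has *level* $\zeta_0\ge1$ if, for all $\zeta\ge\zeta_0$ and all $U$, one of the two has regret at most $c\sqrt{\zeta U}$ against $u'$ on every sequence of at most $U$ trials.

**Theorem 2.1.** *With polynomial overhead, the scorers yield a learner such that, at all times, for all $u$ and all $u'$ of level $\zeta_0$,*

$$\sum_t\frac{|p_t-y_t|}2\le L+C_c\big(\sqrt{LZ}+Z\big),\qquad L=|\mathcal M_u|,\quad Z=\zeta_0+k. \tag{3}$$

*They also yield a learner with predictions in $\{-1,1\}$ such that*

$$|\mathcal M_A|\le2L_A+C_c\big(\sqrt{L_AZ}+Z\big). \tag{4}$$

*The constant $C_c$ depends only on $c$.*

*Proof.* Let $\zeta$ be the least power of two with $\zeta\ge Z$, and let $0<\eta\le1/(4c)$.

*Concept noise.* Run the appropriate scorer with $U=\lceil\zeta/\eta^2\rceil$, restarting it after every $U$ labels. Add $\eta z(v_t)$ to its score, where $z=\sum y_i\mathbf e_{v_i}$ sums over the labels received so far. This is the identity-kernel device of [1]. We have $\langle z,u-u'\rangle\le\frac\eta2\|z\|^2+2k/\eta$. Expanding $\|z\|^2$ trial by trial shows that the regret against $u$ after $\ell$ labels is at most $4c\zeta/\eta+2c\eta\ell$.

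*Label noise.* Predict $s_t/(1-2c\eta)$, clipped to $[-1,1]$, and pass the label to the scorer only when the loss is positive. On the $\ell$ trials passed,

$$\sum y_ts_t\ge(1-2c\eta)\ell-2L-4c\zeta/\eta .$$

Twice the loss is at most $\ell-\sum y_ts_t/(1-2c\eta)$. So the loss is at most

$$(1+4c\eta)L+4c\zeta/\eta. \tag{5}$$

*Tuning.* Use epochs $N=1,2,4,\dots$, and end epoch $N$ when the learner's loss in it reaches $N$. In that epoch, start one such predictor for each scorer with $\zeta_i\le N$, using $\eta_i=\sqrt{\zeta_i/N}/(4c)$.

Combine them as in [19]. Predictor $i$ has weight $W_i$, initially $1/(4\zeta_i)$. The learner averages the predictions in proportion to $\eta_iW_i$. It then multiplies $W_i$ by $1+\eta_ix_i$, where $x_i$ is its own loss minus that of predictor $i$. The loss is affine, so $\sum_iW_i\le1$ is preserved. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, the losses $\hat L$ and $L_i$ within the epoch satisfy

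$$\hat L-L_i\le\ln(4\zeta_i)/\eta_i+\eta_i(\hat L+L_i).$$

In an epoch where $L\le\hat L\le2N$, this and (5) give $\hat L-L\le C_c\sqrt{\zeta N}$. The same bound is trivial if $\hat L<L$ or $\zeta>N$. Summing over epochs gives $\hat L-L\le C_c\sqrt{\zeta(\hat L+1)}$ for the totals, and (3) follows.

For (4), predict the sign of $p_t$ and pass on only the mistaken trials. Each of these has loss at least $1/2$. ∎

## 3 Interpretation of the dimension $d(K)$

In *percolation at intensity* $\beta$, each edge $e$ is open independently with probability $1-e^{-\beta w_e}$. We write $\omega$ for the set of open edges. A vertex set or a labeling is *closed* if its boundary has no open edge. A set $S$ is a $\beta$-*anchor* if each vertex has an open path to $S$ with probability at least $7/8$.

We first show that the existence of a good learner makes closed sets unlikely. Fix a deterministic learner. A *run* is a sequence of examples on all of which it errs. Let $u^A$ denote $u$ with its signs reversed on $A$.

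**Lemma 3.1.** *Let $b>0$ and $\bar\ell\in\mathbb N\cup\{\infty\}$. Suppose $(\sigma,u_0)$ maximizes $|\sigma|-b\Phi(u_0)$ over runs $\sigma$ of length at most $\bar\ell$ and labelings $u_0$ consistent with $\sigma$, and that $|\sigma|<\bar\ell$. Let $S$ be the set of vertices in $\sigma$. Call $A\subseteq V\setminus S$ admissible if no run consistent with $u_0^A$ is longer than $\bar\ell$. Then, at intensity $8b$, each vertex lies in a closed admissible set with probability at most $1/32$.*

*Proof.* Fix $v\notin S$ and feed $\sigma$ to the learner. At any moment, let $\hat A$ be the set of vertices outside $S$ on which it would disagree with $u_0$. By maximality, $\hat A$ is initially empty.

We mark vertices "in" or "out", meaning that their label is $-u_0$ or $u_0$ respectively. Initially $v$ is in and $S$ is out. Repeat the following steps, which read from a bit string.

1. Feed the learner misclassified marked vertices until $\hat A$ agrees with all marks. Abort if the whole run becomes longer than $\bar\ell$. By maximality this step terminates.
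2. Examine the edges of $\partial\hat A$ in a fixed order until an open one appears. If there is none, stop with success.
3. Read a bit, and accordingly mark both ends of that edge in or both out. Abort if this contradicts an earlier mark.

No open edge is found twice. If $v$ lies in a closed admissible set, the bits that describe this set lead to success.

Suppose success occurs after $j$ bits. The vertex $v$ and each bit cause a mistake, and the whole run is consistent with $u_0^{\hat A}$. Maximality gives $j+1\le b\,w(\partial\hat A)$. So the procedure has seen $j$ open edges, and closed edges of total weight at least $(j+1)/b$.

Fix the string. Give each newly examined edge the factor $e^{4bw_e}$ if it is closed and $1/2$ if it is open. The mean factor is $1-(1-e^{-4bw_e})^2/2\le1$, so the product is a supermartingale. A fixed string of length $j$ therefore succeeds with probability at most $2^je^{-4(j+1)}$. Finally, $\sum_{j\ge0}4^je^{-4(j+1)}<1/32$. ∎

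In this lemma, comparison with the empty run shows that $b\Phi(u_0)\le|\sigma|$.

**Lemma 3.2.** *For every $K\ge0$ there are $\beta>0$ and a $\beta$-anchor $S$ with $|S|+\beta K\le256\,\bar d(K)$.*

*Proof.* Choose a line $a+bK'$ lying above $d$ with $a+bK\le2\bar d(K)$. For $i=0,1,\dots$, run the learner (F1) for the budget $(2^i-1)a/b$ until it has erred more than $2^ia$ times. The combined learner errs at most $8(a+b\Phi(u))$ times on any sequence consistent with $u$.

Apply Lemma 3.1 with $16b$ in place of $b$ and $\bar\ell=\infty$. Then $|\sigma|\le8a+|\sigma|/2$, so $|S|\le16a$. An open cluster that misses $S$ is closed and admissible. Hence $S$ is a $128b$-anchor. ∎

To pass from $\bar d$ to $d$, fix $K>0$. Put two vertices in the same *$\omega$-class* if no closed labeling in $\mathcal C_K$ separates them. The classes can be computed by minimum cuts after contracting $\omega$.

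**Lemma 3.3.** *Let $\zeta\ge d(K)$ be an integer, and let $\omega$ have intensity $144\zeta/K$. There is a set of "bad" vertices, depending on $\omega$, that contains each vertex with probability at most $1/32$ and has the following property. For every labeling $u$, the other vertices lie in at most $34\zeta+4|\omega\cap\partial u|$ of the $(\omega\setminus\partial u)$-classes.*

*Proof.* Take the learner (F1) for products of three members of $\mathcal C_K$. Apply Lemma 3.1 with $\bar\ell=18\zeta$ and $b=18\zeta/K$. Then $\Phi(u_0)\le K$, so $|\sigma|\le17\zeta$ by (F2). Call a vertex bad if it lies in a closed admissible set. A subset of $V\setminus S$ is admissible whenever its $\pm1$ indicator is a product of two members of $\mathcal C_K$.

Suppose $N$ of the $(\omega\setminus\partial u)$-classes contain a vertex that is not bad, and mark one such vertex in each. Contract $\omega\setminus\partial u$ and apply (F3). Every tree edge gives a cut of weight at most $K$.

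At least $N/2$ parts have degree at most two in the tree. The indicator of such a part is a product of two members of $\mathcal C_K$. Its marked vertex is not bad, so the part meets $S$ or has an edge of $\omega\cap\partial u$ on its boundary. Hence $N/2\le17\zeta+2|\omega\cap\partial u|$. ∎

**Corollary 3.1.** *For $K>0$, $\ \bar d(K)\le C(d(K)+\ln n)$.*

*Proof.* Let $\zeta=d(K)$, $\beta=144\zeta/K$ and $K'\ge K$. Given $\omega$, the *pattern* of a labeling is the set of pairs within a common class that it separates.

Closed labelings in $\mathcal C_{K'}$ have at most $n^{CK'/K}$ patterns. To see this, contract $\omega$ and join all pairs within each class by new edges of total weight at most $K$. The new edges are $K$-heavy, so (F4) applies.

Now draw $\omega$, pick one of these patterns uniformly, take a labeling with that pattern, and multiply it by an independent random sign on each class. Fix $u\in\mathcal C_{K'}$ and $m$ vertices. With probability at least $e^{-\beta K'}$ the labeling $u$ is closed, and conditionally on this the configuration has the law of $\omega\setminus\partial u$. By Lemma 3.3 and Jensen's inequality, the random labeling agrees with $u$ on the $m$ vertices with probability at least

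$$e^{-\beta K'}\,n^{-CK'/K}\,2^{-(34\zeta+4\beta K'+m/32)}.$$

The $2^m$ branches of a shattered tree of depth $m$ give disjoint events of this kind. Therefore $d(K')\le C(\zeta+\ln n)K'/K$. For $K'\le K$ we have $d(K')\le\zeta$, and the claim follows. ∎

Next we find an anchor and remove the edge weights. An unweighted multigraph $H$ *percolates to* $S$ if, when each edge is kept with probability $1/2$, each vertex is joined to $S$ with probability at least $3/4$.

**Lemma 3.4.** *Given $\beta$, one can compute in polynomial time a set $S_\beta$ and a list of multigraphs on $V$ such that:*

1. *$|S_\beta|\le8|S^*|$ for every $\beta$-anchor $S^*$;*
2. *each multigraph percolates to $S_\beta$;*
3. *every labeling $u$ cuts at most $48\beta\Phi(u)+1$ edges on average over the list.*

*Proof.* Let $x_e=\min(\beta w_e,n+4)$, and open $e$ with probability $1-e^{-x_e}$. Each vertex is still joined to $S^*$ with probability at least $3/4$.

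Start with $S=\emptyset$ and scan the vertices. For each, estimate within $1/16$ the probability that it is not joined to the current $S$, and add it if the estimate exceeds $7/16$. The expected number of clusters meeting the final $S$ is at least $3|S|/8$ and at most $|S^*|+|S|/4$. This proves the first claim for $S_\beta=S$. Moreover, each vertex is joined to $S$ with probability at least $1/2$.

For $i=1,2,\dots$, draw an independent layer containing a Poisson number of copies of each edge $e$, with mean $2(i+4)x_e$. Let $q_i(v)$ be the probability, given the layer, that $v$ is not joined to $S$ when each copy is kept with probability $1/2$. The thinned layer acts as a union of $i+4$ independent percolations, so $\mathbb E q_i(v)\le2^{-i-4}$. Thus $q_i(v)\le2^{-i-3}$ with probability at least $1/2$.

At layer $i$, use estimates to *settle* every unsettled vertex with $q_i(v)\le2^{-i-3}$, and none with $q_i(v)>2^{-i-2}$. Put into $H$ the edges of layer $i$ that touch a vertex not settled earlier. Logarithmically many layers suffice, up to the allowed failure probability.

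In the thinned $H$, a vertex settled at layer $i$ uses that layer to reach $S$ or a vertex settled earlier, except with probability $2^{-i-2}$. The layers are thinned independently and $\sum_i2^{-i-2}=1/4$. Hence $H$ percolates to $S$.

The multiplicity of $e$ is dominated by a variable with polynomially bounded variance and mean at most $\sum_i2(i+4)x_e\cdot2\cdot2^{1-i}=48x_e$. By Chebyshev's inequality, polynomially many independent copies of $H$ have average multiplicity at most $48x_e+1/|E|$ for every $e$. ∎

## 4 A stable flow potential

In this section $H$ has $m$ edges and percolates to $S$. In particular, every component of $H$ meets $S$. Let $\nabla$ be the signed edge-vertex incidence matrix of $H$, and put $\gamma=1/(4m+4)$ and $\delta=2^{-13}$.

Fix a set $T\supseteq S$ of *terminals* and a subset $T^\circ\subseteq T$ of *grounded* terminals. The other terminals are *soft*. For $z\in\mathbb R^V$, a flow $F\in\mathbb R^m$ is *feasible* if its residual $r=z-\nabla^\top F$ vanishes outside $T$. We call $z$ *$a$-tame* if some feasible flow has $\|F\|_\infty\le a$.

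Let $\theta$ be uniform on $[0,1]^m$. The *overload* of edge $e$ is $o_e=(|F_e|-1-\theta_e)_+$. Our potential is

$$\Psi(z;T,T^\circ)=\mathbb E_\theta\min_{F\text{ feasible}}\Big[\sum_e\Big(\frac{o_e^3}3+\frac{\gamma F_e^2}2\Big)+\sum_{y\in T\setminus T^\circ}\delta\ln\cosh\frac{r_y}\delta\Big]. \tag{6}$$

It is nonnegative, vanishes at $z=0$, and does not increase when $T$ or $T^\circ$ grows.

For fixed $\theta$ the minimizer $F$ is unique. The gradient $f$ of the minimum with respect to $z$ satisfies

$$(\nabla f)_e=\gamma F_e+\operatorname{sign}(F_e)\,o_e^2,\qquad f=0\text{ on }T^\circ,\qquad f(y)=\tanh(r_y/\delta)\text{ for soft }y. \tag{7}$$

The objective is smooth and $\gamma$-strongly convex, so $F$, $r$ and $f$ can be approximated in polynomial time.

Put $\rho_e=\gamma+2o_e$. Put $\mu_y=\delta\cosh^2(r_y/\delta)$ at soft terminals and $\mu_y=0$ elsewhere. Linearizing (7) produces the positive definite matrix

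$$\mathbf Q=\nabla^\top\operatorname{diag}(\rho)^{-1}\nabla+\operatorname{diag}(\mu)\quad\text{on }V\setminus T^\circ .$$

By the implicit function theorem, $F$ and $f$ are continuously differentiable in $(z,\theta)$, and $\partial f/\partial z=\mathbf Q^{-1}$, extended by zero on $T^\circ$.

The matrix $\mathbf Q$ describes an electrical network with resistances $\rho_e$ and conductances $\mu_y$ to ground. Let $\mathbf R=\nabla\mathbf Q^{-1}\nabla^\top$. Then $0\preceq\mathbf R\preceq\operatorname{diag}(\rho)$, and $\mathbf R_{ee}$ is the effective resistance across $e$.

For the rest of the section, $z$ is $\frac12$-tame.

**Lemma 4.1.** *If $\varphi$ vanishes on $T$, then $|\langle F,\nabla\varphi\rangle|\le\frac12\|\nabla\varphi\|_1$. Also $F_e(\nabla f)_e\ge|(\nabla f)_e|-\gamma$, and $|f|\le2$, $o_e\le2$, $|F_e|\le4$, $\rho_e\le5$.*

*Proof.* Every feasible flow has inner product $\langle z,\varphi\rangle$ with $\nabla\varphi$, which gives the first claim. The second follows from (7), treating $|F_e|\ge1$ and $|F_e|<1$ separately.

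Apply both claims to $\varphi=(f-1)_+$. They give $\|\nabla\varphi\|_1-\frac14\le\frac12\|\nabla\varphi\|_1$. Every vertex has a path to $T$, so $f\le2$. Symmetrically $f\ge-2$. The remaining bounds follow from (7). ∎

A *$T$-hull* is a nonempty connected set $B\subseteq V\setminus T$ such that every component of $H-B$ meets $T$. Fix $v\notin T$. A *mosaic* is a $T$-hull $B\ni v$ with a partition in which the part containing $v$ is a $T$-hull and all other parts are $(T\cup\{v\})$-hulls. We write $D$ for the set of edges between different parts.

**Lemma 4.2.** *We have $\sum_{B\ni v}e^{-8|\partial B|}\le1$, summed over $T$-hulls, and $\sum e^{-17(|D|+|\partial B|)}\le1$, summed over mosaics.*

*Proof.* The first bound is the argument of [13]. Keep each edge with probability $1/2$, and let $I$ be the set of inner ends of $\partial B$. Each vertex of $B$ is joined to $I$ inside $B$ with probability at least $3/4$. By (F5), with probability at least $(\frac12(3/16)^4)^{|\partial B|}\ge e^{-8|\partial B|}$, the cluster of $v$ contains $I$ and lies in $B$. In that case $B$ is exactly the set of vertices all of whose paths to $T$ meet the cluster. These events are therefore disjoint for different $B$.

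The first bound holds for any starting vertex, and also for $T\cup\{v\}$. So we may generate a mosaic at random. Choose the part $Y\ni v$ with probability $e^{-8|\partial Y|}$. Then repeatedly take the first unexamined edge leaving the parts chosen so far, and toss a fair coin. On heads, choose in the same way a part containing its outer end. Since $\sum_Y|\partial Y|=2|D|+|\partial B|$, a given mosaic results with probability at least $e^{-17(|D|+|\partial B|)}$. ∎

The next lemma shows that effective resistances are typically controlled by overloads. Its proof is a change of variables, as in the Alexandrov–Bakelman–Pucci estimate.

**Lemma 4.3.** *For every set $E'$ of edges and every $\tau>0$, the variable*

$$X(E',\tau)=\exp\Big(\frac1{27\tau}\sum_{e\in E':\ \gamma\le o_e\le\tau}\theta_e\mathbf R_{ee}-\frac1{2\tau}\sum_{e\in E'}o_e^2\Big)$$

*has mean at most $1$.*

*Proof.* Let $\chi(0)=0$ and $\chi'(o)=\min(o/\tau,1)$. Define a continuously differentiable map $\theta\mapsto\theta'$ of the cube into itself by $\theta'_e=\theta_e/(1+\chi(o_e))$ on $E'$ and $\theta'_e=\theta_e$ elsewhere.

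This map is injective. On $E'$, either $o_e=0$ and $|F_e|\le1+\theta'_e$, or

$$|F_e|=1+\theta'_e(1+\chi(o_e))+o_e .$$

So $\theta'_e$ determines $o_e$ as a nondecreasing function of $|F_e|$. It therefore determines $(\nabla f)_e$ as a strictly increasing function of $F_e$, and the same holds outside $E'$. Two solutions with the same $\theta'$ satisfy

$$\langle F-\tilde F,\nabla f-\nabla\tilde f\rangle=-\langle r-\tilde r,f-\tilde f\rangle\le0 .$$

Hence they have the same flow, the same overloads and the same $\theta$. It follows that the absolute Jacobian determinant has mean at most $1$.

To compute it, orient the edges so that $F\ge0$, and let $\mathbf A=\operatorname{diag}(2o_e/\rho_e)$. Differentiating (7) gives $\nabla df=-\mathbf{RA}\,d\theta$. On overloaded edges it then gives

$$-do=\big(\mathbf I-\mathbf A+\operatorname{diag}(\rho)^{-1}\mathbf{RA}\big)\,d\theta .$$

Only the overloaded edges of $E'$ contribute rows different from the identity, so restrict all matrices to those edges. With $\mathbf B=\operatorname{diag}(\theta'_e\chi'(o_e))$, the determinant is

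$$\prod_{e\in E'}(1+\chi(o_e))^{-1}\cdot\det\big(\mathbf I+\mathbf B(\mathbf I-\mathbf A)+\mathbf B\operatorname{diag}(\rho)^{-1}\mathbf{RA}\big).$$

The product is at least $\exp(-\sum_{E'}o_e^2/(2\tau))$.

Let $\mathbf N=\mathbf{BA}\operatorname{diag}(\rho)^{-1}$. Expansion in principal minors shows that the last determinant is at least $\det(\mathbf I+\mathbf N^{1/2}\mathbf R\mathbf N^{1/2})$. The eigenvalues of $\mathbf N^{1/2}\mathbf R\mathbf N^{1/2}$ lie in $[0,1]$, so this is at least $\exp(\frac12\sum_e\mathbf N_{ee}\mathbf R_{ee})$. Finally, if $\gamma\le o_e\le\tau$, then $\theta'_e\ge\theta_e/3$ and $\mathbf A_{ee}\ge2/3$. Thus $\mathbf N_{ee}=\theta'_e\mathbf A_{ee}^2/(2\tau)\ge2\theta_e/(27\tau)$. ∎

**Theorem 4.1.** *If $H$ percolates to $S\subseteq T$ and $z$ is $\frac12$-tame, then $\partial^2\Psi/\partial z_v^2\le C$ for every vertex $v$.*

*Proof.* Let $g=\mathbf Q^{-1}\mathbf e_v$ be the voltage produced by a unit current from $v$ to ground, and let $R=g(v)$. We must bound $\mathbb ER$.

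The function $g$ is nonnegative and harmonic outside $T\cup\{v\}$. It is at most $1/\delta$ on $T$, so we may assume $v\notin T$. Moreover,

$$\sum_e\frac{(\nabla g)_e^2}{\rho_e}\le R,\qquad|(\nabla g)_e|\le\mathbf R_{ee}. \tag{8}$$

The second inequality follows from reciprocity and the maximum principle.

*Step 1: a union bound.* Let $\kappa\ge1$ be a constant to be chosen last. Put $\lambda=e^{18}$ and $\tau_B=\kappa/\sqrt{|\partial B|}$, and define

$$\Gamma=\ln\Big(1+\sum_{\text{mosaics}}e^{|D|-\lambda\sum_{e\in D}\theta_e-17|\partial B|}+\sum_{T\text{-hulls }B\ni v}e^{-8|\partial B|}X(E(B),\tau_B)\Big).$$

Since $\mathbb Ee^{-\lambda\theta_e}\le e^{-18}$, Lemmas 4.2 and 4.3 give $\mathbb E\Gamma\le\ln3$. From now on $\theta$ is fixed.

*Step 2: the variation of $g$ is bounded by that of $f$.* For a $T$-hull $B\ni v$, write $P=|\partial B|$, $\tau=\tau_B$ and

$$V_f=\sum_{E(B)}|\nabla f|,\qquad V_g=\sum_{E(B)\cup\partial B}|\nabla g|,\qquad\Delta=\tau(P+\Gamma)+R/\tau\ge1 .$$

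We claim that, for an absolute constant $C_1\ge1$ independent of $\kappa$,

$$V_g\le C_1(V_f+\Delta). \tag{9}$$

First consider $\sum_{E(B)}\theta_e|(\nabla g)_e|$. Recall that $o_e^2\le|(\nabla f)_e|$, and use (8) on three kinds of edges.

* Edges with $o_e<\gamma$ have $\mathbf R_{ee}\le3\gamma$ and contribute at most $1$.
* Edges with $\gamma\le o_e\le\tau$ contribute at most $14V_f+27\tau(8P+\Gamma)$, by the definition of $\Gamma$.
* The remaining edges have $o_e^2\ge\tau\rho_e/3$. Since $|(\nabla g)_e|\le o_e^2+(\nabla g)_e^2/(4o_e^2)$, they contribute at most $V_f+R/\tau$.

Hence

$$\sum_{E(B)}\theta_e|(\nabla g)_e|\le15V_f+C\Delta. \tag{10}$$

To remove the factors $\theta_e$, draw $\xi$ uniformly from $[0,1]$ and put vertex $y$ in bin $\lfloor g(y)/\tau+\xi\rfloor$. Let $D$ consist of the edges of $E(B)$ that join different bins. The components of $B$ after deleting $D$ form a mosaic. Indeed, suppose $Y$ is a part and some component $Y'$ of $H-Y$ misses $T\cup\{v\}$. Then $Y'\subseteq B$, because $B$ is a hull. The function $g$ is harmonic on $Y'$, and all outside neighbors of $Y'$ are in $Y$. So $Y'$ lies in the same bin as $Y$, and hence in the same part, a contradiction.

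The definition of $\Gamma$ now gives $|D|\le\lambda\sum_D\theta_e+17P+\Gamma$. An edge of $E(B)$ belongs to $D$ with probability $\min(1,|(\nabla g)_e|/\tau)$. Averaging over $\xi$,

$$\sum_{E(B)}\min(\tau,|(\nabla g)_e|)\le\lambda\sum_{E(B)}\theta_e|(\nabla g)_e|+\tau(17P+\Gamma).$$

The corresponding sum over $\partial B$ is at most $\tau P$. Also $\sum_e(|(\nabla g)_e|-\tau)_+\le\sum_e(\nabla g)_e^2/(4\tau)\le2R/\tau$. Together with (10), these bounds prove (9).

*Step 3: a reverse inequality on level sets.* Let $\Lambda=18C_1$ and $h=g-\Lambda f$. Put $s_-=1/\delta+\Lambda$ and $s_+=h(v)\ge R-2\Lambda$. Then $h\le s_-$ on $T$.

For $s_-\le s<s_+$, take the component of $\{h>s\}$ containing $v$, and add every component of its complement that misses $T$. The result is a $T$-hull $B_s$. Each edge of $\partial B_s$ leads from the original component to $\{h\le s\}$.

Use the notation of Step 2 for $B_s$, and let $\varphi=(h-s)\mathbf 1_{B_s}$. Then $(\nabla\varphi)_e=\alpha_e(\nabla h)_e$, where $\alpha_e=1$ on $E(B_s)$, $\alpha_e\in[0,1]$ on $\partial B_s$, and $\alpha_e=0$ elsewhere. Let $W=\sum_e\alpha_e|(\nabla f)_e|\ge V_f$, so that $\|\nabla\varphi\|_1\le V_g+\Lambda W$. By Lemma 4.1,

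$$-\tfrac12(V_g+\Lambda W)\le\langle F,\nabla\varphi\rangle\le4V_g-\Lambda W+\Lambda/4 .$$

Hence $\Lambda W\le9V_g+\Lambda/2$. Substituting in (9) gives $V_g\le3C_1\Delta$, and so $\|\nabla\varphi\|_1\le39C_1\Delta$. Therefore

$$\|\nabla\varphi\|_1\le a\sqrt{|\partial B_s|},\qquad a:=39C_1\big(\kappa(1+\Gamma)+R/\kappa\big).$$

*Step 4: a differential inequality.* Let $I(s)=\int_s^{s_+}|\partial B_{s'}|\,ds'$. For $s'>s$, the function $\varphi$ crosses the level $s'-s$ on every edge of $\partial B_{s'}$. Thus $I(s)\le\|\nabla\varphi\|_1\le a\sqrt{-I'(s)}$ for almost every $s$. Equivalently, $(1/I)'\ge a^{-2}$.

Every hull has a boundary edge, so $I(s)\ge s_+-s$. If $s_+-s_->2a$, integrating from $s_-$ to $s_+-a$ would give $1/I(s_+-a)>1/a$, a contradiction. So $R-3\Lambda-1/\delta\le2a$. With $\kappa=156C_1$ this becomes $R\le C(1+\Gamma)$, and we take expectations. ∎

## 5 Prediction on the graph

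Theorem 4.1 applies only while the accumulated updates are tame. We keep them tame by adding terminals. To limit the number of terminals, we run the potential at several learning rates and let each rate pay for the terminals of the next smaller one.

Let $0<\eta\le1/4$ and $\eta_j=32^j\eta$, and let $J$ be the largest index with $\eta_J\le1/4$. Put $q=2^{11}$, $c_0=1$ and $c_j=q^{1-j}/\delta$ for $j\ge1$. The scorer maintains a vector $z$ and sets $S\subseteq T_0\subseteq\dots\subseteq T_J$. With $T_{-1}=\emptyset$, let

$$\Psi_j=\Psi(\eta_jz;T_j,T_{j-1}),$$

and let $f^{(j)}$ and $r^{(j)}$ be the corresponding gradient and residual.

As in [3], we order the vertices by depth-first walks. We use one spanning tree for each component of $H$, rooted in $S$. A *gap* at level $j$ is a maximal block of soft terminals that are consecutive in the order induced on $T_j$.

> **Initialization:** $z=0$ and $T_0=\dots=T_J=S$.
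>
> **Score:** on vertex $v$, output $\sum_jc_j32^j\,\mathbb Ef^{(j)}(v)$, estimated within $\eta$.
>
> **Update:** on label $y$, add $y\mathbf e_v$ to $z$, then add $v$ to $T_J$. For $j=J,\dots,1$, apply the following rules until neither applies.
>
> (a) If a soft terminal $x$ of level $j$ has $|\mathbb Er^{(j)}_x|>3\delta$, as estimated within $\delta$, add $x$ to $T_{j-1}$.
>
> (b) If a gap at level $j$ has more than $2q$ vertices, add its $(q+1)$-st vertex to $T_{j-1}$.

*Figure 1: The flow scorer.*

**Lemma 5.1.** *Suppose $H$ percolates to $S$. The flow scorer has scores bounded by $C$. Its regret over $\ell$ trials against any $u$ is at most $(6|\partial_Hu|+|S|)/\eta+C\eta\ell$, where $\partial_Hu$ is the cut of $u$ in $H$.*

*Proof.* We first show that, between trials, $\eta_jz$ is $\frac14$-tame for $T_j$ at every level. At level $J$ this holds because $z$ vanishes outside $T_J$.

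Suppose it holds at level $j\ge1$ and neither rule applies there. The mean optimal flow is at most $4$ on each edge, and its residual is at most $4\delta$ at each soft terminal. Send these residuals back along the walk to the preceding vertex of $T_{j-1}$. The walk uses each edge at most twice, so this adds at most $2\cdot2q\cdot4\delta=4$ to any edge. Dividing by $32$ shows that $\eta_{j-1}z$ is $\frac14$-tame for $T_{j-1}$.

While $z$ moves during an update, each $\eta_jz$ stays $\frac12$-tame, since the change can be routed along one path to $S$. Also $\sum_jc_j32^{2j}\le C$. By Lemma 4.1 the scores are bounded. By Theorem 4.1, moving $z$ raises $\sum_jc_j\Psi_j$ by at most $\eta y_ts_t+C\eta^2$.

Enlarging the sets never raises a potential. Since $\delta\ln\cosh(r/\delta)\ge|r|-\delta$, rule (a) at level $j$ lowers $\Psi_j$ by at least $\delta$. If it is used $a_j$ times there, then

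$$\Psi_0+\sum_{j\ge1}q^{1-j}a_j\le\eta\sum_ty_ts_t+C\eta^2\ell. \tag{11}$$

Let $n_j=|T_j\setminus S|$, and consider the sum of $(\text{length}-q)_+$ over the gaps at level $j$. A new member of $T_j$ raises it by at most one. Rule (a) does not raise it, and rule (b) lowers it by at least $q$. Hence $n_{j-1}\le a_j+n_j/q$. Since $n_J\le\ell$ and $q^{-J}\le C\eta^2$,

$$n_0\le\sum_{j\ge1}q^{1-j}a_j+C\eta^2\ell. \tag{12}$$

At level $0$ we have $\eta\langle z,u\rangle=\langle F,\nabla u\rangle+\langle r,u\rangle$. Now $2|F_e|\le6+o_e^3/3$ and $|r_x|\le\delta\ln\cosh(r_x/\delta)+1$. Taking expectations,

$$\eta\langle z,u\rangle\le\Psi_0+6|\partial_Hu|+|S|+n_0 .$$

Combining this with (11) and (12) proves the lemma. ∎

**Lemma 5.2.** *For all $\zeta\ge1$ and $U$ there is a polynomial-time scorer on $\mathcal G$, with scores bounded by $C$, that has the following property. Its regret over at most $U$ trials is at most $C\sqrt{\zeta U}$ against every $u$ for which some $\beta^*$-anchor $S^*$ satisfies $|S^*|+\beta^*\Phi(u)\le\zeta$.*

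*Proof.* If $U<16\zeta$, output zero. Otherwise consider the powers of two from below $1/w(E)$ to above $(n+4)/\min_ew_e$. At the largest of these intensities, a single vertex is an anchor. Choose the least $\beta$ among them with $|S_\beta|\le8\zeta$. By Lemma 3.4, $\beta\Phi(u)\le2\zeta+1$.

Run the flow scorer with $\eta=\sqrt{\zeta/U}$ on each multigraph from Lemma 3.4, and average the scores. Lemma 5.1 gives the bound. Each flow scorer has $O(\log U)$ levels and adds at most $n$ vertices to each, so the time is polynomial. ∎

With Corollary 3.1, this handles the class $\mathcal C_K$ at complexity $d(K)+\ln n$. It remains to remove the logarithm.

**Lemma 5.3.** *For all $K>0$, integers $\zeta\ge1$ and horizons $U$ there is a polynomial-time scorer with the following property. If $\zeta\ge d(K)$, its regret over at most $U$ trials is at most $C\sqrt{\zeta U}$ against every $u\in\mathcal C_K$.*

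*Proof.* Let $J\ge0$ be the least integer with $2^J\zeta\ge\ln n$. For $j=J,\dots,0$ we construct a scorer $\mathcal A_j$ for the horizon $U_j=2^{-j}U$.

Let $\mathcal A_J$ be the scorer of Lemma 5.2 with parameter $C(\zeta+\ln n)$. By Lemma 3.2 and Corollary 3.1, its regret against $\mathcal C_K$ is at most $C\sqrt{(\zeta+\ln n)U_J}\le C\sqrt{\zeta U}$. If $J=0$ we are done.

*Sampling.* Otherwise draw $N=\lceil Ce^{144\zeta}\zeta\ln(n/\varepsilon')\rceil$ percolations at intensity $144\zeta/K$, where $\varepsilon'$ is the failure probability allowed for this step. Compute their classes.

Fix $u\in\mathcal C_K$. For the analysis only, attach to each sample a fresh percolation on $\partial u$. Call the sample *useful* if it avoids $\partial u$ and the fresh percolation opens at most $288\zeta$ edges. This has probability at least $e^{-144\zeta}/2$.

For a useful sample, $u$ is constant on each class. Apply Lemma 3.3 to the union of the sample and its fresh edges. Given usefulness, each vertex is bad with probability at most $1/16$, and the other vertices occupy at most $\nu=1186\zeta$ classes.

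Sauer's lemma gives $|\mathcal C_K|\le(n+1)^\zeta$. By Chernoff bounds, the following holds for all $u\in\mathcal C_K$ at once: at least $e^{-144\zeta}N/4$ samples are useful, and each vertex is bad for at most an eighth of them. Consider any $u\in\mathcal C_K$ and any sequence of at most $U_j$ queries. By Markov's inequality, at least $e^{-144\zeta}N/8$ samples are useful and have at most $U_j/4$ queries at bad vertices. Call these samples *good*.

*Recursion.* The scorer $\mathcal A_j$ has one expert per sample, and each expert owns a copy of $\mathcal A_{j+1}$. The expert sends the first $\lfloor U_j/(4\nu)\rfloor$ queries in each class to this copy, scoring zero instead if the copy's horizon is exhausted. It handles later queries in the class by projected gradient ascent on $[-1,1]$, which has regret $C\sqrt\ell$ against a constant label over $\ell$ trials. The experts are averaged by exponential weights with rate $\sqrt{\zeta/U_j}$. All scores at all depths are bounded by the same constant.

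A good expert sends at most $U_j/4+\nu\cdot U_j/(4\nu)=U_{j+1}$ queries to its copy. At most $4\nu$ classes reach the gradient stage, and together they cost at most $C\sqrt{\nu U_j}$. Good experts form a fraction at least $e^{-C\zeta}$ of all experts, so exponential weights adds at most $C\sqrt{\zeta U_j}$. Thus the regret bound of $\mathcal A_j$ exceeds that of $\mathcal A_{j+1}$ by at most $C\sqrt{\zeta U_j}$. These terms sum to $C\sqrt{\zeta U}$.

The recursion has $O(N^J)$ nodes. This is polynomial in $n/\varepsilon'$, because $\zeta J\le2\ln n$ and $J=O(\log\log n)$. ∎

The main theorem follows.

**Theorem 5.1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. The algorithm is given a connected weighted graph, a cut budget $K>0$ and $\varepsilon\in(0,1)$, and it spends polynomial time on each trial. With probability at least $1-\varepsilon$, at all times and for all $u,u'\in\{-1,1\}^V$,*

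$$\sum_t\frac{|p_t-y_t|}2\le|\mathcal M_u|+C\Big(\sqrt{|\mathcal M_u|\,Z}+Z\Big). \tag{13}$$

*Here $k=|\{v:u(v)\ne u'(v)\}|$, and $Z$ may be taken to be*

$$Z=d(K)+k\quad\text{if }\Phi(u')\le K,\qquad\text{or}\qquad Z=\bar d(\Phi(u'))+k\quad\text{in all cases}.$$

*A version with predictions in $\{-1,1\}$ satisfies, for the same choices of $Z$,*

$$|\mathcal M_A|\le2|\mathcal M_A\cap\mathcal M_u|+C\Big(\sqrt{|\mathcal M_A\cap\mathcal M_u|\,Z}+Z\Big). \tag{14}$$

*Proof.* Apply Theorem 2.1 to the scorers of Lemmas 5.2 and 5.3. By Lemma 3.2, every $u'$ has level $256\,\bar d(\Phi(u'))$. By Lemma 5.3, every $u'\in\mathcal C_K$ also has level $d(K)$. ∎

The algorithm is not told $d(K)$, the horizon, or the amount of either kind of noise. The bound with $\bar d$ does not use the budget $K$.

## 6 Discussion

### 6.1 The perceptron

The noise-free bound of [1], with $b=R_{\mathcal G}$ and $c=0$, shows that $d(K)\le8KR_{\mathcal G}+2$. Hence $\bar d(\Phi(u'))+k\le2\mathcal Z+2$, and (14) recovers (1) up to the constants in the lower-order terms. In the same way, any noise-free mistake bound that is nondecreasing and concave in the cut size lies above $\bar d$. Theorem 5.1 therefore gives an efficient noise-tolerant version of every such bound, even one proved for an inefficient learner.

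The gain can be unbounded. On a path with one cut edge, $\mathcal Z$ has order $n$, whereas $d(1)$ has order $\log n$. On the square grid, the classical Peierls argument makes a single vertex an anchor at constant intensity. Lemma 5.2 and Theorem 2.1 then give $Z=O(1+\Phi(u')+k)$, whereas $\mathcal Z$ has order at least $\Phi(u')\log n$.

### 6.2 The minimax learner

Take $k=0$ and $\Phi(u)\le K$. By the lower bound in (2), no algorithm can improve the excess loss in (13) by more than a constant factor, whatever its running time. This holds separately for every graph, every budget and every noise level.

For deterministic binary predictions, at least $2L+\Omega(d(K))$ mistakes can be forced [12]. So the leading constant and the additive term in (14) are optimal. We do not claim that its square-root term is necessary on every graph.

Our constants and polynomial exponents are very large, and the algorithm is randomized. Whether a method as fast as the perceptron can attain (13) remains open.
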